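\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumerate,float}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Cone}{\mathcal{K}}
\newcommand{\Feas}{\mathcal{F}}
\newcommand{\Order}{\mathcal{O}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{An Affine Scaling Method with Momentum and Restarts\\ That Is Polynomial from Every Interior Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum terms have been added to several interior-point methods, with gains that appear in experiments but not in the complexity bounds.
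We show that a suitably placed momentum term changes the complexity of Dikin's affine scaling method.
The proposed method computes one affine scaling direction per iteration, at the point $2x^k-x^{k-1}$, and it occasionally restarts.
It uses no centering direction, no higher-order derivative and no dual iterate.
For linear programming, and more generally for semidefinite and hyperbolic programming, we prove a polynomial iteration bound from \emph{every} interior feasible point.
From a point on the central path, the bound is $\Order(\sqrt n\ln(1/\epsilon))$ up to one logarithmic factor.
The usual Nesterov and heavy-ball terms achieve neither bound, however their weights and the step sizes are chosen.
They need exponentially many iterations on a $2\times2$ semidefinite program.
From the central path, they need $\Omega(n)$ iterations on a semidefinite program and $\Omega(n^{2/3})$ on a linear program.
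\end{abstract}

{\bf Keywords:} interior-point method, affine scaling, momentum, restart, linear programming, hyperbolic programming.

\section{Introduction}

The oldest interior-point method for linear programming (LP) is the affine scaling method of Dikin~\cite{dikin}.
It minimizes the objective function over an ellipsoid around the current point and moves toward the minimizer.
The method was rediscovered~\cite{barnes,vmf} soon after the work of Karmarkar~\cite{karmarkar}.
It was then superseded by path-following methods, which need $\Order(\sqrt n\ln(1/\epsilon))$ iterations~\cite{renegar}.

Higher-order derivatives of the central path can save iterations, as in the predictor-corrector method of Mehrotra~\cite{mehrotra} and in arc-search methods~\cite{yy}, but each derivative costs another linear system.
A momentum term~\cite{polyak,nesterov} costs almost nothing.
Morshed and Noor-E-Alam~\cite{mn} added one to the affine scaling method and proved convergence.
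Iida and Yamashita~\cite{iy} added one to an infeasible arc-search method and proved that the $\Order(nL)$ bound of~\cite{yy} is preserved.
Both papers report numerical gains.
They leave open whether momentum can improve the complexity of an interior-point method.

Dikin's method is a demanding test for this question.
On LP problems it converges when each step goes a fixed fraction, at most $2/3$, of the way to the boundary~\cite{tm}.
However, Megiddo and Shub~\cite{ms} showed that even its continuous trajectories can pass near all vertices of a Klee--Minty cube when the initial point is badly placed.
On semidefinite programming (SDP) problems it can converge to a non-optimal point, as Muramatsu~\cite{muramatsu} showed.
The published polynomial variants change the search direction.
They add centering steps~\cite{bcj}, use a primal-dual scaling~\cite{mar,jrt}, or replace the ellipsoid by a quadratic cone~\cite{chua,rs}.
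The closest to our setting is the method of Renegar and Sondjaja~\cite{rs}, which is of the last type.
It attains the $\sqrt n$ bound for hyperbolic programming from a point in a prescribed region around the central path.
To our knowledge, no method that uses only Dikin's direction was known to be polynomial from an arbitrary interior point.

In this paper, we obtain such a method by using momentum.
Let $d(z)$ be Dikin's direction at $z$.
The basic iteration is
\[
 x^{k+1}=x^k+\alpha\,d(2x^k-x^{k-1}).
\]
The momentum term thus determines where the direction is computed, but it does not move the iterate.
When the iterate becomes large relative to the last restarting point, the method restarts on the segment between the two.
Let $\omega\ge1$ be the measure of the initial point defined in~\eqref{omega}, and let $L=\ln(4\omega/\epsilon)$.
On the central path we have $\omega=1$, and for rational LP problems $\ln\omega$ is polynomial in the input length.
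Our results are the following.
\begin{itemize}
\item From every interior feasible point, the method reaches relative accuracy $\epsilon$ in $\Order(n^{3/2}L^2\ln(2nL))$ iterations.
If $\omega\le3$, it never restarts and needs $\Order(\sqrt nL\ln(2nL))$ iterations.
Both bounds hold for all hyperbolic programs with a bounded optimal set (Theorem~\ref{thm_main}).
\item If the momentum term moves the iterate forward, as it does in~\cite{polyak,nesterov,mn,iy}, then no choice of weights and step sizes along Dikin's direction gives either bound.
The loss is exponential for SDP and at least polynomial for LP (Theorem~\ref{thm_forward}).
\item From general initial points, every scheme that combines Dikin's directions with polynomially bounded coefficients needs $\Omega(n)$ of them, even when $\ln\omega=\Order(\ln n)$ (Theorem~\ref{thm_chain}).
\end{itemize}
These results describe what momentum can do with Dikin's direction.
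They do not improve on the fastest LP algorithms~\cite{ls,jkz}, which use other directions.

Several ingredients have antecedents.
Evaluation at $2x^k-x^{k-1}$ is the reflected gradient step of Malitsky~\cite{malitsky}, which goes back to Popov~\cite{popov}.
The Bregman distance is the standard Lyapunov function for continuous flows such as Dikin's~\cite{abb}.
Our restarts follow the ``progress or rescale'' pattern of~\cite{dv,chubanov}.
The use of a complex step size to obtain exponentially small remainders comes from backward error analysis~\cite{bg,hairer}.
The main new step is Proposition~\ref{prop_error}.
The discretization error of a single iteration can have the wrong sign, but we show that these errors do not accumulate over $e^{\Omega(1/\alpha)}$ iterations.

Section~\ref{sec_pre} fixes the problem class and recalls the affine scaling method.
The algorithm is stated in Section~\ref{sec_method} and analyzed in Section~\ref{sec_proof}.
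Section~\ref{sec_comp} compares it with other uses of momentum by means of lower bounds, and Section~\ref{sec_conc} lists the questions that remain.

\subsection{Notations}
The $j$th derivative of a function $f$, viewed as a multilinear form, is written $D^jf(x)[h_1,\dots,h_j]$.
The forward difference of a sequence is $\Delta f_k=f_{k+1}-f_k$.
For a matrix, $\norm{\cdot}$ is the operator norm and $\norm{\cdot}_F$ is the Frobenius norm.
All constants in $\Order(\cdot)$ and $\Omega(\cdot)$ are absolute.
Arithmetic is exact, and complexity is counted in iterations.

\section{Preliminaries}\label{sec_pre}

A real homogeneous polynomial $P$ of degree $n$ on $\real^N$ is \emph{hyperbolic} with respect to $x$ if $P(x)>0$ and, for every $u\in\real^N$, all roots $\lambda_1,\dots,\lambda_n$ of $\lambda\mapsto P(\lambda x-u)$ are real.
We call these roots the \emph{eigenvalues of $u$ at $x$}.
Let $\Cone$ be the set of vectors whose eigenvalues are all positive.
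G{\aa}rding~\cite{garding} proved that $\Cone$ is an open convex cone, that $P$ is hyperbolic with respect to every point of $\Cone$, and that all these points define the same cone.
The closure $\bar\Cone$ consists of the vectors with nonnegative eigenvalues.
We consider the problem
\begin{equation}\label{problem}
 \min_{x}\ c^\top x\quad\text{subject to}\quad Ax=b,\quad x\in\bar\Cone .
\end{equation}
LP is the case $P(x)=x_1\cdots x_n$, and SDP is the case where $P$ is the determinant on symmetric $n\times n$ matrices.
Let $\Feas$ be the feasible set, and let $\Feas^\circ=\Feas\cap\Cone$.

\begin{assumption}\label{assumption}
\begin{itemize}
\item[]
\item[(A1)] The cone $\bar\Cone$ contains no line, $\Feas^\circ$ is nonempty, and the optimal set is nonempty and bounded.
\item[(A2)] The function $c^\top x$ is not constant on $\Feas$.
\end{itemize}
\end{assumption}
Under (A1), all level sets of~\eqref{problem} are compact.
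We fix an optimal solution $x^*$ and an initial point $x^0\in\Feas^\circ$.
A point $x\in\Feas$ is \emph{$\epsilon$-optimal} if $c^\top(x-x^*)\le\epsilon\,c^\top(x^0-x^*)$.

Let $F=-\ln P$.
For $x\in\Cone$, the form $\inner uv_x=D^2F(x)[u,v]$ is an inner product~\cite{guler}, and we write $\norm{\cdot}_x$ for its norm.
The \emph{local length} of a polygonal path $\gamma$ in $\Cone$ is $\int\norm{\gamma'(t)}_{\gamma(t)}dt$.
We also define
\[
 W_y(x)=-\nabla F(x)^\top y,\qquad
 \Psi_y(x)=F(y)-F(x)+W_y(x)-n,
\]
where $y\in\Cone$ in the second definition.
The function $\Psi_y$ is the Bregman distance of $F$.
For LP we have $\norm u_x^2=\sum_iu_i^2/x_i^2$ and $W_y(x)=\sum_iy_i/x_i$.
Differentiation and homogeneity give
\begin{equation}\label{homog}
 \nabla W_y(x)^\top h=-\inner yh_x,\qquad \nabla F(x)^\top h=-\inner xh_x,\qquad W_x(x)=n .
\end{equation}

We use the theorem of Helton and Vinnikov~\cite{hv} in the form given in~\cite{lpr}: for $x\in\Cone$ and $u,v\in\real^N$, there are real symmetric $n\times n$ matrices $U,V$ such that
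\begin{equation}\label{det}
 P(rx+su+tv)=P(x)\det(rI+sU+tV)\quad\text{for all } r,s,t .
\end{equation}
For LP and SDP this identity is immediate.

\begin{lemma}\label{lem_basic}
Let $x\in\Cone$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $u$ at $x$.
\begin{enumerate}[(i)]
\item We have $W_u(x)=\sum_i\lambda_i$ and $\norm u_x^2=\sum_i\lambda_i^2$.
The point $x+tu$ is in $\Cone$ if and only if all $1+t\lambda_i$ are positive, and then $F(x+tu)=F(x)-\sum_i\ln(1+t\lambda_i)$.
\item For $y\in\bar\Cone$, there are $w_1,\dots,w_n\ge0$ such that, whenever $x+tu\in\Cone$,
\begin{equation}\label{poles}
 W_y(x+tu)=\sum_i\frac{w_i}{1+t\lambda_i}.
\end{equation}
\item If $u\in\Cone$, then $\Psi_u(x)=\sum_i(\lambda_i-1-\ln\lambda_i)\ge0$ and $W_u(x)\le2\Psi_u(x)+2n$.
\item If a polygonal path of local length $\tau$ joins $x$ and $x'$, then $\norm h_{x'}\le e^\tau\norm h_x$ for all $h$.
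If $\norm u_x\le1/4$, then the segment from $x$ to $x+u$ lies in $\Cone$ and has local length at most $2\norm u_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $P(x+tu)=P(x)\prod_i(1+t\lambda_i)$.
For (ii), apply~\eqref{det} with $v=y$.
The matrix $U$ has eigenvalues $\lambda_i$, the matrix $V$ is positive semidefinite, and $W_y(x+tu)=\tr((I+tU)^{-1}V)$.
We take for $w_i$ the diagonal entries of $V$ in an orthonormal eigenbasis of $U$.
Part (iii) follows from $P(u)=P(x)\prod_i\lambda_i$ and $2\ln\lambda\le\lambda$.

For (iv), identity~\eqref{det} with $v=h$ gives $\abs{D^3F(x)[u,h,h]}=2\abs{\tr(UV^2)}\le2\norm u_x\norm h_x^2$.
Integration along the path proves the first claim.
The second follows from $\norm u_{x+tu}^2=\sum_i\lambda_i^2/(1+t\lambda_i)^2$.
\end{proof}

By~\eqref{poles}, $W_y$ is nonnegative and convex on $\Cone$ for every $y\in\bar\Cone$, a fact due to G\"uler~\cite{guler}.

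\subsection{Affine scaling method}
Dikin's direction at $z\in\Feas^\circ$ is
\[
 d(z)=\arg\min\{c^\top h\mid Ah=0,\ \norm h_z\le1\}.
\]
It is computed from one linear system.
For LP it equals $-Z\Pi Zc/\norm{\Pi Zc}_2$, where $Z=\operatorname{diag}(z)$ and $\Pi$ is the orthogonal projection onto $\ker AZ$.
Let $\sigma(z)=-c^\top d(z)$, which is positive by (A2).
The optimality conditions are $\norm{d(z)}_z=1$ and
\begin{equation}\label{dikin}
 c^\top h=-\sigma(z)\inner{d(z)}h_z\quad\text{for all } h\in\ker A .
\end{equation}
The affine scaling method is $x^{k+1}=x^k+\alpha_kd(x^k)$ with step sizes $\alpha_k>0$.

We measure the initial point by
\begin{equation}\label{omega}
 \omega=\frac1n\max\{W_x(x^0)\mid x\in\Feas,\ c^\top x\le c^\top x^0\}\in[1,\infty).
\end{equation}
Suppose that $x^0$ is on the central path, that is, it minimizes $tc^\top x+F(x)$ over $\Feas^\circ$ for some $t>0$.
Then
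\begin{equation}\label{central}
 W_x(x^0)=n+tc^\top(x-x^0)\quad\text{for all } x\in\Feas,
\end{equation}
so $\omega=1$.
For LP, suppose only that some dual feasible slack $s^0>0$ satisfies $x_i^0s_i^0\ge\mu/3$ for all $i$, where $\mu=(x^0)^\top s^0/n$.
Then $W_x(x^0)\le3x^\top s^0/\mu\le3n$ on the level set, so $\omega\le3$.

\section{The proposed method}\label{sec_method}

Let $\delta^k=x^k-x^{k-1}$ be the momentum term, with $\delta^0=0$.
For a fixed step size $\alpha$, we iterate
\begin{equation}\label{iteration}
 z^k=x^k+\delta^k,\qquad \delta^{k+1}=\alpha\,d(z^k),\qquad x^{k+1}=x^k+\delta^{k+1}.
\end{equation}
As in~\cite{iy}, the direction is computed at an extrapolated point $z^k$.
The difference is that the step is taken from $x^k$.

We also keep a restarting point $\bar x$, which is initially $x^0$.
When an iterate $x$ satisfies $W_x(\bar x)>3n$, we replace $\bar x$ by
\begin{equation}\label{restart}
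 \bar x^+=\bar x+\frac{x-\bar x}{4\norm{x-\bar x}_{\bar x}}
\end{equation}
and start~\eqref{iteration} again from there.
For LP, the test says that the ratios $x_i/\bar x_i$ exceed $3$ on average.
Formula~\eqref{restart} is a normalized momentum step like those in~\cite{mn,iy}, applied to the whole displacement since the last restart.

\begin{algorithm}[H]
\caption{Affine scaling method with momentum and restarts}\label{algo}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\Require a point $x^0\in\Feas^\circ$, a step size $\alpha\in(0,1/16]$, and an iteration limit.
\State Set $k=0$, $\delta^0=0$ and $\bar x=x^0$.
\State If $k$ has reached the limit, output the iterate with the least objective value and stop.
\State Compute $z^k$, $\delta^{k+1}$ and $x^{k+1}$ by~\eqref{iteration}.
\State If $W_{x^{k+1}}(\bar x)>3n$, compute $\bar x^+$ by~\eqref{restart} with $x=x^{k+1}$, and set $\bar x\leftarrow\bar x^+$, $x^{k+1}\leftarrow\bar x^+$, $\delta^{k+1}\leftarrow0$.
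\State Increase $k$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

We call the iterations performed with one restarting point a \emph{cycle}.

\section{Theoretical proof}\label{sec_proof}

Most of the analysis concerns a single cycle.
By a \emph{run} we mean the infinite sequence that~\eqref{iteration} generates, without restarts, from some point of $\Feas^\circ$ with zero momentum.
We index each run from $0$.
Every cycle is an initial part of a run.

\begin{lemma}\label{lem_defined}
If $\alpha\le1/16$, then every run is well defined and $x^k,z^k\in\Feas^\circ$.
The values $c^\top x^k$ decrease strictly, and
\[
 \norm{\delta^k}_{x^k}\le2\alpha,\qquad\norm{\delta^{k+1}}_{x^k}\le2\alpha .
\]
The segments from $x^k$ to $z^k$ and from $x^k$ to $x^{k+1}$ have local length at most $4\alpha$.
\end{lemma}

\begin{proof}
We use induction and Lemma~\ref{lem_basic}(iv).
If $x^k\in\Feas^\circ$ and $\norm{\delta^k}_{x^k}\le2\alpha$, then $z^k\in\Feas^\circ$ and the first segment has local length at most $4\alpha$.
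Since $\norm{\delta^{k+1}}_{z^k}=\alpha$, we get $\norm{\delta^{k+1}}_{x^k}\le e^{4\alpha}\alpha\le2\alpha$.
Hence $x^{k+1}\in\Feas^\circ$, the second segment has local length at most $4\alpha$, and $\norm{\delta^{k+1}}_{x^{k+1}}\le e^{8\alpha}\alpha\le2\alpha$.
Finally, $c^\top\delta^{k+1}=-\alpha\sigma(z^k)<0$.
\end{proof}

For a run and a point $y\in\bar\Cone$, we define the discretization error
\begin{equation}\label{error}
 E_k=W_y(x^{k+1})-W_y(x^k)-\nabla W_y(z^k)^\top\delta^{k+1}.
\end{equation}
By convexity, this error would be nonnegative if $z^k$ were $x^k$, as in Dikin's method, and nonpositive if $z^k$ were $x^{k+1}$.
Our $z^k$ only approximates $x^{k+1}$, so $E_k$ has no fixed sign.
The next proposition controls the sum of the errors.
We postpone its proof to Section~\ref{sec_prop}.

\begin{proposition}\label{prop_error}
There is an absolute constant $\kappa_0\in(0,1/120]$ with the following property.
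Let $p\ge1$ be an integer and let $\alpha\le\kappa_0/p$.
Then, for every run, every $y\in\bar\Cone$ and every $K\le4^p$,
\[
 \sum_{k=0}^{K-1}E_k\le\frac14\max_{0\le k\le K}W_y(x^k).
\]
\end{proposition}

\subsection{Convergence of Algorithm~\ref{algo}}

We first relate the progress of one iteration to the Bregman distance.

\begin{lemma}\label{lem_step}
For a run and a point $y\in\Feas^\circ$, let $g_k=c^\top(x^k-y)$. Then
\[
 \alpha^2\frac{g_k}{g_k-g_{k+1}}\le\Psi_y(x^k)-\Psi_y(x^{k+1})+E_k+20\alpha^2 .
\]
\end{lemma}

\begin{proof}
Write $x=x^k$, $z=z^k$, $u=\delta^k$ and $v=\delta^{k+1}$.
We have $g_k-g_{k+1}=\alpha\sigma(z)$.
Applying~\eqref{dikin} to $h=x-y=z-u-y$ and then using~\eqref{homog}, we obtain
\[
 \alpha^2\frac{g_k}{g_k-g_{k+1}}=\inner v{y-z+u}_z=-\nabla W_y(z)^\top v+\nabla F(z)^\top v+\inner uv_z .
\]
The first term on the right equals $W_y(x^k)-W_y(x^{k+1})+E_k$.
On the segment from $x$ to $z$, both $u$ and $v$ have local norm at most $4\alpha$.
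Since $\norm v_z=\alpha$, the third term is at most $4\alpha^2$.
For the second term, the convexity of $F$ gives
\[
 \nabla F(z)^\top v=\nabla F(x)^\top v+\int_0^1\inner uv_{x+tu}\,dt\le F(x^{k+1})-F(x^k)+16\alpha^2 .
\]
Adding the three estimates proves the lemma.
\end{proof}

Summation bounds the time that a run needs to approach the objective value of a given point.

\begin{lemma}\label{lem_run}
Let $\alpha\le\kappa_0/p$ and $1\le K\le4^p$.
In the setting of Lemma~\ref{lem_step}, suppose that $g_K>0$, and let $\Lambda=\ln(g_0/g_K)$. Then
\[
 K\le\frac1\alpha\sqrt{\bigl(2\Psi_y(x^0)+n\bigr)\Lambda}+40\Lambda .
\]
\end{lemma}

\begin{proof}
Let $\bar\Psi=\max_{k\le K}\Psi_y(x^k)$ and $R=\Psi_y(x^0)+n/2+20\alpha^2K$.
For every $K'\le K$, Lemma~\ref{lem_step}, Proposition~\ref{prop_error} and Lemma~\ref{lem_basic}(iii) give
\[
 \Psi_y(x^{K'})+\alpha^2\sum_{k<K'}\frac{g_k}{g_k-g_{k+1}}\le R+\frac{\bar\Psi}2 .
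\]
All terms on the left are nonnegative.
Maximizing over $K'$ gives $\bar\Psi\le2R$, so the right side is at most $2R$.
Moreover, $\sum_{k<K}(1-g_{k+1}/g_k)\le\Lambda$, because $1-t\le-\ln t$.
The Cauchy--Schwarz inequality now gives
\[
 K^2\le\frac{2R\Lambda}{\alpha^2}=\frac{(2\Psi_y(x^0)+n)\Lambda}{\alpha^2}+40\Lambda K,
\]
which implies the claim.
\end{proof}

When $y$ is close to $x^*$, the distance $\Psi_y(x^0)$ can be of order $n\omega$, so Lemma~\ref{lem_run} alone does not give a polynomial bound.
The restarts replace $\omega$ by its logarithm.
In the rest of this subsection, $x^0$ is the input of Algorithm~\ref{algo}.

\begin{lemma}\label{lem_restart}
Algorithm~\ref{algo} restarts at most $16n\ln\omega$ times, and it never restarts if $\omega\le3$.
Every restarting point satisfies $\bar x\in\Feas^\circ$, $c^\top\bar x\le c^\top x^0$ and $W_{x^*}(\bar x)\le n\omega^3$.
\end{lemma}

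\begin{proof}
The claim for $\omega\le3$ follows from~\eqref{omega} and Lemma~\ref{lem_defined}.

Consider a restart caused by an iterate $x$.
Let $v=x-\bar x$ have eigenvalues $\lambda_i>-1$ at $\bar x$, and let $\theta=1/(4\norm v_{\bar x})$.
The test in Step 4 says that $T=\sum_i\lambda_i$ exceeds $2n$. Therefore
\[
 2\le T/\sqrt n\le\norm v_{\bar x}\le\sum_i\abs{\lambda_i}\le T+2n\le2T .
\]
In particular $\theta\le1/8$, so $\bar x^+=\bar x+\theta v$ is a convex combination of $\bar x$ and $x$.
By induction, $\bar x^+\in\Feas^\circ$ and $c^\top\bar x^+\le c^\top x^0$.
Since $\ln(1+t)\ge t-t^2$ for $\abs t\le1/4$,
\[
 F(\bar x)-F(\bar x^+)\ge\theta T-\theta^2\norm v_{\bar x}^2
 =\theta T-\frac{\theta\norm v_{\bar x}}4\ge\frac{\theta T}2\ge\max\Bigl\{\frac1{16},\ n\theta\Bigr\}.
\]
On the other hand, the arithmetic-geometric mean inequality for the eigenvalues of $\bar x$ at $x^0$ shows that every restarting point satisfies
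\[
 F(x^0)-F(\bar x)\le n\ln\bigl(W_{\bar x}(x^0)/n\bigr)\le n\ln\omega .
\]
Hence there are at most $16n\ln\omega$ restarts, and their values of $\theta$ sum to at most $\ln\omega$.

Finally, \eqref{poles} and $\lambda_i>-1$ give $W_{x^*}(\bar x^+)\le W_{x^*}(\bar x)/(1-\theta)\le e^{2\theta}W_{x^*}(\bar x)$.
Thus $W_{x^*}(\bar x)\le\omega^2W_{x^*}(x^0)\le n\omega^3$ at all times.
\end{proof}

Next we show that a long cycle produces an $\epsilon$-optimal point.
For this purpose, we compare the run with a point $y$ that lies slightly beyond its last iterate in the direction of $x^*$.
Fix $\epsilon\in(0,1)$, and let $L=\ln(4\omega/\epsilon)>1$.

\begin{lemma}\label{lem_cycle}
Let $\alpha\le\kappa_0/p$ and $1\le K\le4^p$.
Let $x$ be the $K$th iterate of the run from a restarting point $\bar x$.
If $W_x(\bar x)\le3n$ and $x$ is not $\epsilon$-optimal, then $K\le8\sqrt nL/\alpha$.
\end{lemma}

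\begin{proof}
Let $\theta_1=1/(2\omega^3)$ and $\theta_2=\epsilon\theta_1/2$, so that $\ln(1/\theta_2)\le3L$. Define
\[
 y=(1-\theta_1-\theta_2)x+\theta_1x^*+\theta_2\bar x\in\Feas^\circ .
\]
Let $\Gamma=c^\top(\bar x-x^*)$.
Since $c^\top(x-x^*)>\epsilon\,c^\top(x^0-x^*)\ge\epsilon\Gamma$, we have
\[
 c^\top(x-y)=\theta_1c^\top(x-x^*)-\theta_2c^\top(\bar x-x)\ge\theta_2\Gamma,
 \qquad c^\top(\bar x-y)\le\Gamma .
\]
Hence Lemma~\ref{lem_run} applies to the run from $\bar x$, with $\Lambda\le3L$.

The eigenvalues of $y$ at $\bar x$ are at least $\theta_2$, because $y-\theta_2\bar x\in\bar\Cone$.
By Lemma~\ref{lem_restart}, their sum is $W_y(\bar x)\le3n+\theta_1n\omega^3\le4n$.
Lemma~\ref{lem_basic}(iii) gives $\Psi_y(\bar x)\le3n+3nL$, so $2\Psi_y(\bar x)+n\le13nL$.
Since $\alpha\le1/120$, we conclude that $K\le\sqrt{39n}\,L/\alpha+120L\le8\sqrt nL/\alpha$.
\end{proof}

We can now prove the main result.

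\begin{theorem}\label{thm_main}
There is an absolute constant $\kappa_1>0$ with the following property.
Let Assumption~\ref{assumption} hold, let $x^0\in\Feas^\circ$ be arbitrary, let $\epsilon\in(0,1)$, and put $L=\ln(4\omega/\epsilon)$.
If $0<\alpha\le\kappa_1/\ln(2nL)$, then Algorithm~\ref{algo} generates an $\epsilon$-optimal iterate within
\[
 (1+16n\ln\omega)\,\frac{9\sqrt nL}\alpha
\]
iterations, and within $9\sqrt nL/\alpha$ iterations if $\omega\le3$.
For $\alpha=\kappa_1/\ln(2nL)$, these bounds are $\Order(n^{3/2}L^2\ln(2nL))$ and $\Order(\sqrt nL\ln(2nL))$, respectively.
\end{theorem}

\begin{proof}
Let $p=\lfloor\kappa_0/\alpha\rfloor$ and $K=\lfloor8\sqrt nL/\alpha\rfloor+1$.
We have $p\ge(\kappa_0/\kappa_1)\ln(2nL)-1$.
If $\kappa_1$ is small enough, then $p\ge1$ and $2^p\ge9\sqrt nL/\kappa_0$. It follows that
\[
 K\le\frac{9\sqrt nL}\alpha\le\frac{9\sqrt nL}{\kappa_0}(p+1)\le4^p .
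\]
By Lemma~\ref{lem_cycle}, each cycle either restarts or generates an $\epsilon$-optimal iterate within $K$ iterations.
Lemma~\ref{lem_restart} bounds the number of cycles.
\end{proof}

An upper bound on $\omega$ suffices to set the step size and the iteration limit.
For LP, such a bound follows from the input length.

\begin{corollary}
For an LP problem with rational $A$, $b$, $c$ and $x^0$ that satisfies Assumption~\ref{assumption}, Algorithm~\ref{algo} finds an $\epsilon$-optimal point in a number of iterations that is polynomial in the bit length of these data and in $\ln(1/\epsilon)$.
\end{corollary}

\begin{proof}
The maximum in~\eqref{omega} is attained at a vertex of a rational polytope.
By Cramer's rule, $\ln\omega$ is bounded by a fixed polynomial in the bit length.
We choose $\alpha$ from this bound and apply Theorem~\ref{thm_main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_error}}\label{sec_prop}

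Fix $y\in\bar\Cone$ and write $W=W_y$.
Since $W$ is convex,
\[
 \abs h_x=\bigl(D^2W(x)[h,h]\bigr)^{1/2}
\]
is a seminorm.
We will bound $E_k$ by the change of the momentum term minus a fraction of its size, both measured in this seminorm.
We will then show that a run is so smooth that the second part dominates on average.

Formula~\eqref{poles} in the direction $h$ gives $\abs h_x^2=2\sum_iw_i\lambda_i^2$ and $D^3W(x)[h,h,h]=-6\sum_iw_i\lambda_i^3$. Hence
\begin{equation}\label{semi}
 \abs h_x^2\le2W(x)\norm h_x^2,\qquad\abs{D^3W(x)[h,h,h]}\le3\norm h_x\abs h_x^2 .
\end{equation}
Seminorms at nearby points need not be comparable, since their kernels can differ.
The following substitute is sufficient.

\begin{lemma}\label{lem_transport}
Let $\gamma$ be a polygonal path of local length $\tau$ from $x$ to $x'$, and let $S=\int\abs{\gamma'(t)}_{\gamma(t)}dt$. Then
\[
 \abs h_{x'}\le e^{4\tau}\bigl(\abs h_x+2\norm h_xS\bigr)\quad\text{for all } h .
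\]
For the segment between $x$ and $x+u$ with $\norm u_x\le1/4$, we have $S\le2\abs u_x$.
\end{lemma}

\begin{proof}
At a fixed point of $\Cone$, write $C(h)=D^3W[h,h,h]$. For $s>0$,
\[
 6s\,D^3W[u,h,h]=C(h+su)-C(h-su)-2s^3C(u).
\]
Take $a>\abs h$ and $a'>\abs u$, and put $s=a/a'$.
By~\eqref{semi}, the right side is at most $24\norm ha^2+30s\norm ua^2$ in absolute value.
Dividing by $6s$ and letting $a\downarrow\abs h$ and $a'\downarrow\abs u$, we get
\[
 \abs{D^3W[u,h,h]}\le4\norm h\,\abs h\,\abs u+5\norm u\,\abs h^2 .
\]
For $\eta>0$, the function $\psi(t)=(\abs h_{\gamma(t)}^2+\eta)^{1/2}$ therefore satisfies
\[
 \psi'\le2\norm h_\gamma\abs{\gamma'}_\gamma+\tfrac52\norm{\gamma'}_\gamma\,\psi .
\]
Since $\norm h_\gamma\le e^\tau\norm h_x$, Gronwall's inequality and the limit $\eta\downarrow0$ give the first claim.
The second follows from $\abs u_{x+tu}^2=2\sum_iw_i\lambda_i^2/(1+t\lambda_i)^3\le4\abs u_x^2$ for $t\in[0,1]$.
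\end{proof}

For a run, define
\[
 \rho_k=\abs{\delta^k}_{x^k}^2,\qquad\chi_k=\abs{\delta^{k+1}-\delta^k}_{x^k}^2 .
\]

\begin{lemma}\label{lem_error}
If $\alpha$ is below an absolute constant, then $E_k\le\chi_k-\rho_k/4$.
\end{lemma}

\begin{proof}
Write $x=x^k$, $u=\delta^k$ and $v=\delta^{k+1}$. By~\eqref{error},
\[
 E_k=\bigl(W(x+v)-W(x)-\nabla W(x)^\top v\bigr)-\int_0^1D^2W(x+tu)[u,v]\,dt .
\]
By~\eqref{poles} in the direction $v$, the first term equals $\sum_iw_i\lambda_i^2/(1+\lambda_i)\le(\frac12+\Order(\alpha))\abs v_x^2$.
The integrand equals $\frac12(\abs u_{x+tu}^2+\abs v_{x+tu}^2-\abs{v-u}_{x+tu}^2)$.

Each $h\in\{u,v,v-u\}$ satisfies $\norm h_x\le4\alpha$ and $\abs h_x\le\abs u_x+\abs v_x$.
Lemma~\ref{lem_transport}, applied in both directions between $x$ and $x+tu$, shows that $\abs h_{x+tu}$ and $\abs h_x$ differ by $\Order(\alpha)(\abs u_x+\abs v_x)$.
Therefore
\[
 E_k\le\tfrac12\abs{v-u}_x^2-\tfrac12\abs u_x^2+\Order(\alpha)\bigl(\abs u_x^2+\abs v_x^2\bigr).
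\]
The lemma follows from $\abs v_x^2\le2\rho_k+2\chi_k$.
\end{proof}

To prove that a run is smooth, we extend Dikin's direction to complex points.
For $x\in\Feas^\circ$, we identify $\ker A$ with $\real^{N'}$ by a basis that is orthonormal for $\inner\cdot\cdot_x$.
On $\mathbb C^{N'}$, we write $\norm\cdot_x$ for the Hermitian norm.
Let $r_0=1/(8\cdot12^3)$.

\begin{lemma}\label{lem_holo}
The map $w\mapsto d(x+w)$ extends holomorphically to the complex ball $\norm w_x<r_0$, and $\norm{d(x+w)}_x\le2$ there.
\end{lemma}

\begin{proof}
Let $w=u+\mathrm iv$ with $u,v$ real and $\norm w_x<1$.
By~\eqref{det}, $P(x+w)/P(x)=\det(I+M)$, where $M=U+\mathrm iV$ and $\norm M_F=\norm w_x$.
Thus $P(x+w)\ne0$, and
\[
 G(w)=-\ln\frac{P(x+w)}{P(x)}-\nabla F(x)^\top w
\]
has a holomorphic branch on the unit ball with $G(0)=0$.
Expansion along the segment from $0$ to $w$ gives $G(w)=\sum_{j\ge2}(-1)^j\tr(M^j)/j$.
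Hence $\abs{G(w)}\le1$ for $\norm w_x\le1/2$.

Cauchy's estimate on polydiscs of radius $1/12$ gives $\abs{D^3G(w)[h_1,h_2,h_3]}\le12^3$ for unit vectors $h_1,h_2,h_3$ and $\norm w_x\le1/4$.
Since $\nabla^2G(0)=I$, the matrix $B=\nabla^2G(w)$ satisfies $\norm{B-I}\le1/8$ and $\norm{B^{-1}-I}\le1/7$ for $\norm w_x<r_0$.

Let $\hat c$ be the real unit vector that represents a positive multiple of the objective function on $\ker A$.
For real $w$,
\[
 d(x+w)=-B^{-1}\hat c\,\big/\,(\hat c^\top B^{-1}\hat c)^{1/2}.
\]
For complex $w$, we have $\abs{\hat c^\top B^{-1}\hat c-1}\le1/7$.
With the principal square root, the right side is therefore holomorphic and has norm at most $2$.
\end{proof}

\begin{lemma}\label{lem_smooth}
Let $\alpha<r_0/(4p)$. For every run, every $k\ge p$ and $0\le j\le p$,
\[
 \norm{\Delta^j\delta^k}_{x^{k-p}}\le2\alpha\Bigl(\frac{8p\alpha}{r_0}\Bigr)^j .
\]
\end{lemma}

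\begin{proof}
Let $x=x^{k-p}$ and $\alpha_1=r_0/(4p)$.
We repeat $2p$ iterations from $x$ with a complex step size $\zeta$.
Set $v_0=\delta^{k-p}/\alpha$, which does not depend on $\zeta$, and for $0\le i<2p$ define
\[
 w_i(\zeta)=\zeta\Bigl(v_i(\zeta)+\sum_{i'=1}^iv_{i'}(\zeta)\Bigr),\qquad v_{i+1}(\zeta)=d\bigl(x+w_i(\zeta)\bigr).
\]
We have $\norm{v_0}_x\le2$.
By induction and Lemma~\ref{lem_holo}, these functions are holomorphic for $\abs\zeta<\alpha_1$, with $\norm{w_i}_x\le2(i+1)\abs\zeta<r_0$ and $\norm{v_{i+1}}_x\le2$.
At $\zeta=\alpha$ they reproduce the run, so $\delta^{k-p+i}=\alpha v_i(\alpha)$.

We claim that, in the range $l+1\le i\le2p$, the coefficient of $\zeta^l$ in $v_i$ is a polynomial in $i$ of degree at most $l$.
For $l=0$, this coefficient is $d(x)$.
Suppose that the claim holds for all orders below $l$.
The constant term of $w_i$ is zero.
For $1\le s\le l$, the coefficient of $\zeta^s$ in $w_i$ is a polynomial of degree at most $s$ in the range $i\ge s$, because summation raises the degree by one.
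By the Taylor expansion of $d$ at $x$, the coefficient of $\zeta^l$ in $v_{i+1}$ is a finite sum of fixed multilinear maps, each applied to coefficients of $w_i$ whose orders add up to $l$.
It is therefore a polynomial of degree at most $l$ for $i\ge l$.
This proves the claim.

A $j$th difference annihilates polynomials of degree less than $j$.
Hence the function $\Delta^jv_p(\zeta)$ has a zero of order at least $j$ at $\zeta=0$.
Its norm is at most $2^{j+1}$ for $\abs\zeta<\alpha_1$.
The Schwarz lemma gives $\norm{\Delta^jv_p(\alpha)}_x\le2^{j+1}(\alpha/\alpha_1)^j$, which is the assertion.
\end{proof}

Lemma~\ref{lem_smooth} is stated in the local norm, whereas Lemma~\ref{lem_error} needs a comparison in the seminorm.
We connect them by interpolating between differences of order $0$ and order $p$, and we convert only the term of order $p$ to the local norm.

\begin{proof}[Proof of Proposition~\ref{prop_error}]
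Let $\ell=256p$ and $\bar W=\max_{k\le K}W(x^k)$.
Since $\ell\alpha\le256\kappa_0$, we can make $\ell\alpha$ smaller than any absolute constant by decreasing $\kappa_0$.
We do so finitely many times below.

Fix a multiple $s$ of $\ell$ with $2\ell\le s\le K-2\ell$, and consider the integer intervals
\[
 J=[s,s+\ell),\qquad\tilde J=[s-\ell,s+2\ell).
\]
Put $R=\sum_{k\in\tilde J}\rho_k$.
The path through $x^{s-2\ell},\dots,x^{s+2\ell}$ has local length $\tau\le16\ell\alpha$, so we may assume $e^{4\tau}\le2$.
The local norms along this path then agree within a factor of $2$.
For the part of the path between any two indices of $\tilde J$, the quantity $S$ of Lemma~\ref{lem_transport} is at most $2\sum_{k\in\tilde J}\sqrt{\rho_k}\le2\sqrt{3\ell R}$.
Thus, for $k,k'\in\tilde J$ and $\norm h_{x^k}\le8\alpha$,
\begin{equation}\label{window}
 \abs h_{x^{k'}}^2\le8\abs h_{x^k}^2+\Order(\alpha^2\ell)R .
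\end{equation}

We next localize the sequence $\delta^k$.
Let $\varphi$ be the indicator function of $[s-\ell,s+\ell]$, convolved $p$ times with the uniform distribution on $\{0,\dots,255\}$.
Then $0\le\varphi\le1$, $\varphi=1$ on $[s,s+\ell]$, and $\varphi=0$ outside $\tilde J$.
The difference of the uniform distribution has $\ell_1$-norm $2/256$, so $\abs{\Delta^j\varphi_k}\le(2/256)^j$ for $j\le p$.
Let $f_k=\varphi_k\delta^k$ on $\tilde J$, and let $f_k=0$ for all other integers $k$.

The difference $\Delta^pf_k$ vanishes unless $s-\ell-p\le k<s+2\ell$.
There are at most $4\ell$ such indices, and they satisfy $k-p\ge s-2\ell\ge0$.
We may assume $8p\alpha/r_0\le1/256$.
For these indices, the Leibniz rule and Lemma~\ref{lem_smooth} give
\begin{equation}\label{leibniz}
 \norm{\Delta^pf_k}_{x^s}
 =\Bigl\lVert\sum_{j=0}^p\binom pj(\Delta^{p-j}\varphi_{k+j})\,\Delta^j\delta^k\Bigr\rVert_{x^s}
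 \le4\alpha\Bigl(\frac3{256}\Bigr)^p .
\end{equation}

Let $\eta=6/256$.
For all $t\ge0$ we have $t^2\le\eta^2+(t/\eta)^{2p}$.
We apply this inequality to the modulus of the Fourier multiplier of $\Delta$.
Parseval's identity for the fixed quadratic form $\abs\cdot_{x^s}^2$ then gives
\begin{equation}\label{interpolation}
 \sum_k\abs{\Delta f_k}_{x^s}^2\le\eta^2\sum_k\abs{f_k}_{x^s}^2+\eta^{-2p}\sum_k\abs{\Delta^pf_k}_{x^s}^2 .
\end{equation}
By~\eqref{window}, $\sum_k\abs{f_k}_{x^s}^2\le8R+\Order(\alpha^2\ell^2)R\le9R$.
By~\eqref{semi} and~\eqref{leibniz}, the last term of~\eqref{interpolation} is at most $128\ell\alpha^24^{-p}\bar W$.
For $k\in J$, we have $\Delta f_k=\delta^{k+1}-\delta^k$ and $\norm{\Delta f_k}_{x^s}\le8\alpha$.
A second use of~\eqref{window}, now from $x^s$ to $x^k$, yields
\[
 \sum_{k\in J}\chi_k\le\bigl(72\eta^2+\Order(\alpha^2\ell^2)\bigr)R+1024\ell\alpha^24^{-p}\bar W
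 \le\frac R{12}+1024\ell\alpha^24^{-p}\bar W,
\]
where we used $72\eta^2<1/24$.

Finally, we sum over $s$.
The intervals $\tilde J$ lie in $[0,K)$, and each index belongs to at most three of them.
At most $4\ell$ indices of $[0,K)$ belong to no interval $J$, and for these~\eqref{semi} gives $\chi_k\le32\alpha^2\bar W$.
By Lemma~\ref{lem_error} and $K\le4^p$,
\[
 \sum_{k<K}E_k\le\sum_{k<K}\Bigl(\chi_k-\frac{\rho_k}4\Bigr)\le(1024\alpha^2+128\ell\alpha^2)\bar W\le\frac{\bar W}4 .\qedhere
\]
\end{proof}

\section{Comparison with existing methods}\label{sec_comp}

We compare Algorithm~\ref{algo} with the usual forms of momentum on explicit problems.
The comparison is by proof, so that it covers every choice of parameters.
Consider
\begin{equation}\label{forward}
 z^k=x^k+\beta_k\delta^k,\qquad x^{k+1}=z^k+\alpha_kd(z^k)+\gamma_k\delta^k,
\end{equation}
where $\delta^k=x^k-x^{k-1}$, $\delta^0=0$ and $x^k,z^k\in\Feas^\circ$.
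We call~\eqref{forward} a \emph{forward method} if $\alpha_k,\beta_k,\gamma_k\ge0$ for all $k$.
The coefficients may otherwise depend on the problem in any way.
Forward methods include short-step and long-step affine scaling ($\beta_k=\gamma_k=0$), the heavy-ball form ($\beta_k=0$) and Nesterov's form ($\gamma_k=0$).
In particular, the momentum weights of~\cite{mn,iy} are allowed.
The arc-search algorithms of~\cite{iy} are not of this type, since they use other directions.
Iteration~\eqref{iteration} is the case $\beta_k=1$, $\gamma_k=-1$ of~\eqref{forward}.

\subsection{Test problems}
Each problem minimizes $v$ over two real variables $(u,v)$ and has optimal value $0$.
Taking the slacks as variables puts it in the form~\eqref{problem}, and Assumption~\ref{assumption} holds.
We write $q=v-u^2$.
\begin{enumerate}[(P1)]
\item The only constraint is $\left[\begin{smallmatrix}1&u\\u&v\end{smallmatrix}\right]\succeq0$, so $n=2$.
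The initial point is $(1,1+\eta)$ with $0<\eta\le1$.
On the level set, $W_x(x^0)=(1+\eta-2u+v)/\eta\le7/\eta$, so $\omega\le4/\eta$.
\item For $n\ge4$, we add $n-2$ copies of the constraint $u\ge0$ to (P1) and take $\eta=2/(n-2)$.
The initial point minimizes $v/\eta-\ln q-(n-2)\ln u$, so it is on the central path.
\item For a large integer $m$, the constraints are
\[
 s_j:=v-2ju+j^2=q+(u-j)^2\ge0\qquad(j\in\mathbb Z,\ \abs j\le m^3)
\]
and $m^3$ copies of $u\ge0$.
This is an LP problem with $n=3m^3+1$.
The initial point is the point of the central path with $t=1/m$.
\end{enumerate}
These problems use the fact that straight steps drift toward a curved boundary.
The same effect underlies Muramatsu's example~\cite{muramatsu}.

\subsection{Lower bounds for forward methods}

\begin{lemma}\label{lem_monotone}
Let $r\in\bar\Cone\cap\ker A$ satisfy $c^\top r\ge0$.
Along the polygonal path $x^0,z^0,x^1,z^1,\dots$ of a forward method, $W_r$ is nondecreasing and the objective function is nonincreasing.
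\end{lemma}

\begin{proof}
The functions $f=W_r$ and $f=-c^\top x$ are both convex.
By~\eqref{homog} and~\eqref{dikin}, both satisfy $\nabla f(z)^\top d(z)\ge0$.
Suppose that $k=0$ or $f(x^k)\ge f(x^{k-1})$.
By convexity, $f$ is nondecreasing along the ray from $x^k$ in the direction $\delta^k$, and $\nabla f(z^k)^\top\delta^k\ge0$.
Hence $\nabla f(z^k)^\top(x^{k+1}-z^k)\ge0$.
Again by convexity, $f$ is nondecreasing from $z^k$ to $x^{k+1}$.
Thus $f(x^{k+1})\ge f(x^k)$, and induction completes the proof.
\end{proof}

\begin{theorem}\label{thm_forward}
Suppose that the iterate $x^K$ of a forward method is $\frac18$-optimal.
Then $K\ge1/(8\eta)$ on (P1), $K\ge(n-2)/16$ on (P2), and $K=\Omega(n^{2/3})$ on (P3).
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem_monotone} with the direction $r$ that increases $v$ by one and fixes $u$.
The path to $x^K$ has $2K$ segments, some of which may be trivial.
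Let $h_i$ be the change of $u$ on the $i$th segment, and let the subscripts $0$ and $K$ denote values at $x^0$ and $x^K$. Then
\begin{equation}\label{cs}
 (u_0-u_K)^2\le2K\sum_ih_i^2 .
\end{equation}

On (P1) and (P2), we have $W_r=1/q$, so $q$ is nonincreasing along the path.
On the $i$th segment, parametrized by $[0,1]$, $q$ is a quadratic function with leading coefficient $-h_i^2$ and nonpositive initial slope.
It therefore decreases by at least $h_i^2$, and $\sum_ih_i^2\le q_0=\eta$.
Since $u_K^2\le v_K\le1/4$ and $u_0=1$, inequality~\eqref{cs} gives $K\ge1/(8\eta)$.
This proves the first two bounds.

On (P3), we have $W_r=\sum_j1/s_j$.
Stationarity in $v$ gives $W_r(x^0)=1/m$, and~\eqref{central} with $x=x^*$ gives $v_0\le nm\le4m^4$.
Hence $W_r\ge1/m$ and $v\le4m^4$ along the path.
The constraint with $j=m^3$ then forces $u\le m^3$.
The constraint with $j$ nearest to $u$ gives
\begin{equation}\label{nearest}
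 q>-\tfrac14,\qquad W_r\ge\frac1{q+1/4},\qquad 0<u\le3m^2 .
\end{equation}
For $q\ge1$, the Poisson summation formula gives
\[
 \sum_{j\in\mathbb Z}\frac1{q+(u-j)^2}=\frac\pi{\sqrt q}\Bigl(1+2\sum_{l\ge1}e^{-2\pi l\sqrt q}\cos(2\pi lu)\Bigr)\le\frac{1.01\pi}{\sqrt q}.
\]
Thus $q\le11m^2$ along the path.
For $q\ge1$, the terms with $\abs j>m^3$ contribute $\Order(m^{-3})=\Order(q^{-3/2})$, so $W_r=\pi q^{-1/2}(1+\Order(1/q))$.
We use this estimate when $q$ exceeds a large absolute constant, and~\eqref{nearest} otherwise.
We obtain an absolute constant $B$ such that
\[
 \abs{(\pi/W_r)^2-q}\le B\quad\text{along the whole path.}
\]

Let $q'$ and $q''$ be the values of $q$ at the start and the end of the $i$th segment.
The value at its midpoint is $(q'+q'')/2+h_i^2/4$.
Since $W_r$ is nondecreasing, this value is at most $q'+2B$.
Hence $h_i^2\le2(q'-q'')+8B$, and
\begin{equation}\label{squares}
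 \sum_ih_i^2\le23m^2+16BK .
\end{equation}

It remains to show that $u$ changes by $\Omega(m^2)$.
For large $m$, we have $q_0\ge\pi^2m^2-B\ge m^2$.
Let $\phi(t)=t/(q_0+t^2)$.
Stationarity in $u$ gives
\[
 \frac{m^3}{2u_0}=\sum_{\abs j\le m^3}\frac j{s_j}=\frac{u_0}m+\sum_{\abs j\le m^3}\phi(j-u_0).
\]
The last sum differs from the integral of $\phi$ over $\abs{t+u_0}\le m^3+\frac12$ by at most the total variation of $\phi$, which is $2/\sqrt{q_0}\le2/m$.
This integral is negative, because $u_0>0$.
Therefore $u_0(u_0+2)\ge m^4/2$.
For large $m$, it follows that $u_0\ge m^2/2$ and $v_0\le2u_0^2$.
Then $u_K^2\le v_0/8+1/4$ implies $u_K\le2u_0/3$.
Now~\eqref{cs} and~\eqref{squares} give $m^4/36\le2K(23m^2+16BK)$, so $K=\Omega(m^2)=\Omega(n^{2/3})$.
\end{proof}

Table~\ref{table} combines Theorems~\ref{thm_main} and~\ref{thm_forward}.
In its first row, $\eta=2^{-l}$ with $l\ge2$, so the input has bit length $\Order(l)$.

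\begin{table}[ht]
\centering
\caption{Numbers of iterations to reach a $\frac18$-optimal point}\label{table}
\begin{tabular}{llll}
\hline
Problem & Initial point & Every forward method & Algorithm~\ref{algo}\\
\hline\hline
(P1), SDP & near the boundary & $\Omega(2^l)$ & $\Order(l^2\ln l)$\\
(P2), SDP & on the central path & $\Omega(n)$ & $\Order(\sqrt n\ln n)$\\
(P3), LP & on the central path & $\Omega(n^{2/3})$ & $\Order(\sqrt n\ln n)$\\
\hline
\end{tabular}
\end{table}

\subsection{Effect of the initial point}

The general bound in Theorem~\ref{thm_main} contains a higher power of $n$ than the bound for $\omega\le3$.
Some loss of this kind is unavoidable, even if all past directions may be combined with coefficients of either sign.

\begin{theorem}\label{thm_chain}
For every even $n$ and every $T\ge1$, there are an LP problem with $n$ nonnegative variables and an initial point with $\omega\le6n\sqrt T$ for which the following holds.
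Suppose that $z^0,\dots,z^K\in\Feas^\circ$ satisfy
\[
 z^k=x^0+\sum_{i<k}t_{ki}\,d(z^i),\qquad\sum_{i<k}\abs{t_{ki}}\le T\qquad(0\le k\le K).
\]
If $z^K$ is $\frac18$-optimal, then $K\ge n/4$.
\end{theorem}

\begin{proof}
Let $m=n/2$ and $\eta=1/(12\sqrt T)$.
We minimize $-\xi_1$ subject to $\xi_j\ge0$ and $s_j:=1-\xi_j+\xi_{j+1}\ge0$ for $1\le j\le m$, where $\xi_{m+1}=0$.
The optimal value is $-m$.
We start from $\xi_j=\eta$ for $1\le j\le m$.
All variables are at least $\eta$ at this point and at most $m$ on $\Feas$, so $\omega\le m/\eta=6n\sqrt T$.

Suppose that a point $z\in\Feas^\circ$ satisfies $\xi_j\le2\eta$ for all $j>k$.
Let $d_j$ be the $\xi_j$-component of $d(z)$, with $d_{m+1}=0$.
For $j>k$, we have $s_j\ge1/2$ and $\abs{d_j}\le\xi_j\le2\eta$.
For $k+1<j\le m$, the variable $\xi_j$ has zero cost, so~\eqref{dikin} gives
\[
 \frac{d_j}{\xi_j^2}+\frac{d_j-d_{j-1}}{s_{j-1}^2}+\frac{d_j-d_{j+1}}{s_j^2}=0 .
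\]
Hence $\abs{d_j}\le128\eta^3\le\eta/T$ for these $j$.
By induction on $k$, the point $z^k$ satisfies $\xi_j\le2\eta$ for all $j>k$.
If $K<m$, then $\xi_1\le K+2\eta$ at $z^K$.
A $\frac18$-optimal point has $\xi_1\ge7m/8$, so $K\ge m/2$.
\end{proof}

The first $n$ iterations of Algorithm~\ref{algo} have this form with $T=n$, since all their coefficients lie in $[0,2\alpha]$.
For constant accuracy and $\omega\le n^{\Order(1)}$, its worst-case iteration count therefore lies between $n$ and $n^{3/2}$, up to logarithmic factors.

\section{Conclusion}\label{sec_conc}

We have shown that momentum and restarts make the affine scaling method polynomial from every interior feasible point, for LP and for hyperbolic programming.
From the central path, the same method attains the path-following bound up to a logarithmic factor, without any centering step.
The position of the momentum term is essential, since forward methods attain neither bound.

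Several questions remain.
The constants obtained for $\kappa_0$ and $\kappa_1$ are far too small for practical use, and we have not studied rounding errors or numerical performance.
We do not know whether the factor $\ln(2nL)$ can be removed, or which power of $n$ between $1$ and $3/2$ is correct for general initial points.
Our exponential lower bound for all forward methods is for SDP, and we have not proved an analogue for LP.
It would also be interesting to use the momentum term only for the scaling in primal-dual arc-search methods such as those of~\cite{iy}.

\begin{thebibliography}{99}
\small
\bibitem{abb} F.~Alvarez, J.~Bolte and O.~Brahic. Hessian Riemannian gradient flows in convex programming. \emph{SIAM J. Control Optim.}, 43:477--501, 2004.
\bibitem{barnes} E.~R. Barnes. A variation on Karmarkar's algorithm for solving linear programming problems. \emph{Math. Program.}, 36:174--182, 1986.
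\bibitem{bcj} E.~R. Barnes, S.~Chopra and D.~L. Jensen. The affine scaling method with centering. Technical report, IBM T.~J. Watson Research Center, 1988.
\bibitem{bg} G.~Benettin and A.~Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. \emph{J. Stat. Phys.}, 74:1117--1143, 1994.
\bibitem{chua} C.~B. Chua. The primal-dual second-order cone approximations algorithm for symmetric cone programming. \emph{Found. Comput. Math.}, 7:271--302, 2007.
\bibitem{chubanov} S.~Chubanov. A polynomial projection algorithm for linear feasibility problems. \emph{Math. Program.}, 153:687--713, 2015.
\bibitem{dikin} I.~I. Dikin. Iterative solution of problems of linear and quadratic programming. \emph{Soviet Math. Dokl.}, 8:674--675, 1967.
\bibitem{dv} J.~Dunagan and S.~Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. \emph{Math. Program.}, 114:101--114, 2008.
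\bibitem{garding} L.~G{\aa}rding. An inequality for hyperbolic polynomials. \emph{J. Math. Mech.}, 8:957--965, 1959.
\bibitem{guler} O.~G\"uler. Hyperbolic polynomials and interior point methods for convex programming. \emph{Math. Oper. Res.}, 22:350--377, 1997.
\bibitem{hairer} E.~Hairer. Backward error analysis for multistep methods. \emph{Numer. Math.}, 84:199--232, 1999.
\bibitem{hv} J.~W. Helton and V.~Vinnikov. Linear matrix inequality representation of sets. \emph{Comm. Pure Appl. Math.}, 60:654--674, 2007.
\bibitem{iy} E.~Iida and M.~Yamashita. An infeasible interior-point arc-search method with Nesterov's restarting strategy for linear programming problems. arXiv:2303.01666, 2023.
\bibitem{jrt} B.~Jansen, C.~Roos and T.~Terlaky. A polynomial primal-dual Dikin-type algorithm for linear programming. \emph{Math. Oper. Res.}, 21:341--353, 1996.
\bibitem{jkz} S.~Jiang, R.~Kyng and G.~Z\"ocklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.
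\bibitem{karmarkar} N.~Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 4:373--395, 1984.
\bibitem{ls} Y.~T. Lee and A.~Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033, 2019.
\bibitem{lpr} A.~S. Lewis, P.~A. Parrilo and M.~V. Ramana. The Lax conjecture is true. \emph{Proc. Amer. Math. Soc.}, 133:2495--2499, 2005.
\bibitem{malitsky} Yu.~Malitsky. Projected reflected gradient methods for monotone variational inequalities. \emph{SIAM J. Optim.}, 25:502--520, 2015.
\bibitem{ms} N.~Megiddo and M.~Shub. Boundary behavior of interior point algorithms in linear programming. \emph{Math. Oper. Res.}, 14:97--146, 1989.
\bibitem{mehrotra} S.~Mehrotra. On the implementation of a primal-dual interior point method. \emph{SIAM J. Optim.}, 2:575--601, 1992.
\bibitem{mar} R.~D.~C. Monteiro, I.~Adler and M.~G.~C. Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. \emph{Math. Oper. Res.}, 15:191--214, 1990.
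\bibitem{mn} M.~S. Morshed and M.~Noor-E-Alam. Generalized affine scaling algorithms for linear programming problems. arXiv:1804.07373, 2018.
\bibitem{muramatsu} M.~Muramatsu. Affine scaling algorithm fails for semidefinite programming. \emph{Math. Program.}, 83:393--406, 1998.
\bibitem{nesterov} Yu.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27:372--376, 1983.
\bibitem{polyak} B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4(5):1--17, 1964.
\bibitem{popov} L.~D. Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Math. Notes}, 28:845--848, 1980.
\bibitem{renegar} J.~Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. \emph{Math. Program.}, 40:59--93, 1988.
\bibitem{rs} J.~Renegar and M.~Sondjaja. A polynomial-time affine-scaling method for semidefinite and hyperbolic programming. arXiv:1410.6734, 2014.
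\bibitem{tm} T.~Tsuchiya and M.~Muramatsu. Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. \emph{SIAM J. Optim.}, 5:525--551, 1995.
\bibitem{vmf} R.~J. Vanderbei, M.~S. Meketon and B.~A. Freedman. A modification of Karmarkar's linear programming algorithm. \emph{Algorithmica}, 1:395--407, 1986.
\bibitem{yy} Y.~Yang and M.~Yamashita. An arc-search $O(nL)$ infeasible-interior-point algorithm for linear programming. \emph{Optim. Lett.}, 12:781--798, 2018.
\end{thebibliography}

\end{document}
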